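\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EQ}[1]{\mbox{$\mathcal{E}$}-#1}
\newcommand{\TRUE}{\mathit{True}}
\newcommand{\FALSE}{\mathit{False}}
\newcommand{\TUP}[1]{\langle #1\rangle}
\newcommand{\SIZE}[1]{\lVert #1\rVert}
\newcommand{\NM}[1]{\mathit{#1}}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}\ }{\ \mbox{$\Box$}\par\medskip}

\begin{document}

\title{Positive Formulas over the Herbrand Universe\\ of a Finite Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study formulas built from equations by conjunction, disjunction and both
quantifiers. In a Herbrand universe with infinitely many constants the truth of
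such sentences is an NP-complete problem. Here we fix a finite alphabet of $k$
function symbols, among them a constant and a symbol of arity at least two, and
show that the problem becomes TOWER-complete. Hence the non-elementary lower
bound for the theory of finite trees needs no negation. We determine the
complexity of every level of quantifier alternation, and the size of the
answers, which are existentially quantified systems of equations. For prenex
sentences whose matrix is a disjunction of $N$ equations, the problem is
polynomial if $N\le k$ and TOWER-complete if $N\ge k+\lceil2\sqrt k\rceil$. If
at least $k/2+\sqrt k$ of the symbols are constants, it is TOWER-complete
already for $N=k+1$. For one constant and one binary symbol it is elementary
for four equations and TOWER-complete for five.
\end{abstract}

\section{Introduction}\label{sc:intr}

An answer to a query can be given by an existentially quantified system of
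equations, called an \EQ{formula}. Komara \cite{Komara} developed the semantics
of definite programs on this basis. His completeness proof rests on a property
of {\em positive\/} formulas, in which conjunction, disjunction and both
quantifiers are allowed. Such a formula follows from a program iff it is true
in the least Herbrand model, provided that infinitely many new constants have
been added to the alphabet \cite[Proposition~3.4]{Komara}. In this paper we ask
what becomes of positive formulas when no constants, or only finitely many, are
added. Can their solutions still be described by finitely many \EQ{formulas}?
How large are these answers, and how hard is it to decide whether there is one?

With infinitely many constants the last question is easy for the empty program.
By Komara's proposition a positive sentence is then true iff it is valid, and
Kozen \cite{Kozen} proved that the validity of positive sentences is
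NP-complete. Two examples over a constant $a$ and a binary symbol $f$ show what
changes for a finite alphabet.
\begin{enumerate}
\item[(a)] Let $p(x,y)$ be defined by the usual three clauses saying that $x$
is a subterm of $y$. The sentence
\[ (\exists y)(\forall x)\bigl(p(x,y)\vee x=a\vee
   (\exists v)(\exists w)\,x=f(v,w)\bigr) \]
says that some term contains all new constants. It is true in the least
Herbrand model iff there are finitely many of them. So no finite number of
constants can replace the infinite supply.
\item[(b)] If no constants are added, the formula
\[ (\forall x)(\exists v)(\exists w)
   \bigl((x=a\wedge G_1)\vee(x=f(v,w)\wedge G_2)\bigr), \]
where $x,v,w$ do not occur in $G_1$ and $G_2$, is equivalent to
$G_1\wedge G_2$. Thus a universal quantifier can distinguish cases without the
help of negation, and it can turn a disjunction into a conjunction.
\end{enumerate}
All our non-elementary lower bounds come from the second observation. They hold
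already for the empty program, and therefore we work with formulas whose only
predicate is equality.

The full first order theory of a Herbrand universe is decidable
\cite{Malcev,Maher}; see \cite{CJKS} for a recent account. It is not elementary
if the alphabet has a symbol of arity at least two \cite{CH,Vorobyov}, and short
formulas can define trees of non-elementary size \cite{CD}. These arguments use
negation. They cannot avoid it, since they apply also to alphabets with
infinitely many constants. An elementary upper bound for each fixed number of
quantifier blocks is given in \cite{ZSM}, and the prefix $\exists^*\forall^*$
with a matrix in conjunctive normal form is NP-complete \cite{Pichler}. The work
on negation elimination \cite{LM,Tajine} asks whether a given formula is
equivalent to a finite disjunction of \EQ{formulas}. Drabent \cite{Drabent}
determined how many new symbols make the least Herbrand model adequate for
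conjunctions of atoms. We know of no non-elementary lower bound for formulas
without negation.

Our results concern a fixed finite alphabet of $k$ function symbols, with a
constant and a symbol of arity at least two. Every positive equational formula
is equivalent to a finite disjunction of \EQ{formulas}. This fact may well be
folklore; we determine its cost. If the quantifier prefix consists of $j$ pairs
$\forall^*\exists^*$, then in the worst case the length of the answers is
$j$-fold exponential and their number is $(j+1)$-fold exponential
(Theorem~\ref{cl:answers}). The truth of sentences with this prefix is complete
for co-nondeterministic $j$-fold exponential time. So one exponential is paid
for {\em two\/} quantifier blocks. The remaining alternation levels are
classified as well, and the whole positive theory is TOWER-complete
(Theorem~\ref{cl:prefix}).

We then strengthen the lower bound to prenex sentences whose matrix is a
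disjunction of a {\em fixed\/} number of equations
(Theorem~\ref{cl:equations}). Over $a$ and $f$ five equations suffice and four
do not. If at least $k/2+\sqrt k$ symbols are constants, the step from $k$ to
$k+1$ equations takes the problem from polynomial time to TOWER-completeness.
Finally we return to new constants. For equational sentences with $n$ equations,
$\Theta(3^{n/3})$ of them are necessary and sufficient to make truth agree with
validity (Theorem~\ref{cl:constants}), and no fixed number of them lowers the
complexity of any alternation level (Theorem~\ref{cl:unnamed}).

\section{Notation and Definitions}\label{sc:basic}

We fix the notation and collect the known results that we use. More about
\EQ{formulas} and unification can be found in \cite{Komara,LMM}.

\paragraph{Syntax}
Throughout, $L$ is a fixed alphabet of $k<\infty$ function symbols, $m$ of which
are constants. It contains a constant $a$ and a symbol $f$ of arity at least
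two. Constants hidden in the $O$-notation may depend on $L$. We put
\[ \TUP{s}=s,\qquad \TUP{s,t}=f(s,t,a,\ldots,a),\qquad
   \TUP{t_1,t_2,\ldots,t_n}=\TUP{t_1,\TUP{t_2,\ldots,t_n}}. \]
For fixed $n$ this coding is injective, so a conjunction of equations can be
written as one equation.

A {\em position\/} of a tuple $\bar t$ of terms is a position in one of its
components. Its {\em depth\/} is its distance from the root of that component,
and the {\em height\/} of $\bar t$ is the greatest depth of a position. We
denote by $\SIZE{\bar t}$ the number of distinct subterms of $\bar t$.
Algorithms store tuples as acyclic graphs with $\SIZE{\bar t}$ nodes. Terms
inside formulas are written out in full.

From now on a {\em formula\/} is a positive equational formula. It is built from
equations, $\TRUE$ and $\FALSE$ by $\wedge$, $\vee$, $\exists$ and $\forall$.
Its {\em length\/} is the number of its symbols. An {\em \EQ{formula}\/} is a
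formula without $\vee$ and $\forall$. The empty disjunction is $\FALSE$. A
prenex formula is $\Sigma_i$ or $\Pi_i$ if its prefix consists of $i$
alternating, possibly empty, blocks, the first of which is existential or
universal, respectively. We freely use that these classes are closed under
$\wedge$ and $\vee$, up to renaming and moving quantifiers.

\paragraph{Semantics}
Unless we say otherwise, truth, solutions and equivalence refer to the Herbrand
universe $U$ of $L$. An \EQ{formula} is {\em consistent\/} if it has a solution.
For $l\le\omega$ we denote by $U_l$ the Herbrand universe of the alphabet
obtained by adding $l$ new constants to $L$. The first theorem below is obtained
by applying a most general unifier to the free variables. The second is the case
of the empty program in \cite[Proposition~3.4]{Komara}.

\begin{theorem}[\cite{LMM,PW}]\label{cl:pattern}
Let $E(\bar x)$ be an \EQ{formula} of length $n$. In polynomial time one can
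decide whether $E$ is consistent and, if it is, compute the graph of a tuple
$\bar t$ of height less than $n$ whose ground instances are exactly the
solutions of $E$. The same result is correct for every extension of the
alphabet.
\end{theorem}

\begin{theorem}[\cite{Komara}]\label{cl:komara}
A sentence over $L$ is valid iff it is true in $U_\omega$.
\end{theorem}

We call $\bar t$ the {\em pattern\/} of $E$. Conversely, the graph of a tuple
yields an \EQ{formula} of linear length with this pattern: use one bound
variable for each node. In particular, we can test in polynomial time whether a
ground tuple, given by its graph, is a solution of an \EQ{formula}.

\paragraph{Complexity}
We put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. Consider alternating
machines working in time $\exp_j(n^{O(1)})$. Those which make only universal
choices define the class co-$j$-NEXPTIME. Those which make first existential and
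then universal choices define the class $\Sigma_2$-$j$-EXPTIME. Completeness for
these classes refers to polynomial time reductions. A problem is {\em
elementary\/} if it is decidable in time $\exp_j(n)$ for some fixed $j$. The
class TOWER consists of the problems decidable in time $\exp_{e(n)}(1)$ for an
elementary function $e$. Completeness for TOWER refers to elementary reductions,
and a TOWER-complete problem is not elementary \cite{Schmitz}.

\section{Answers to Positive Formulas}\label{sc:answers}

In this section we eliminate universal quantifiers and show that the cost of the
elimination is optimal.

\begin{theorem}[Size of Answers]\label{cl:answers}
Let $j$ be fixed.
\begin{enumerate}
\item[(a)] For $j\ge0$, every $\Sigma_{2j+1}$ formula of length $n$ is
equivalent to a disjunction of \EQ{formulas}, each of length at most
$\exp_j(O(n))$. The disjunction can be computed in time $\exp_{j+1}(O(n))$.
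\item[(b)] For $j,n\ge1$ there is a $\Pi_{2j}$ formula of length $O(n)$ such
that every equivalent disjunction of consistent \EQ{formulas} has at least
$\exp_{j+1}(n)$ members, all of length greater than $\exp_j(n)$.
\end{enumerate}
\end{theorem}

\paragraph{Elimination of universal quantifiers}
For ground tuples of the same length we write $\bar r\sqsubseteq_d\bar s$ if
\begin{enumerate}
\item[(i)] $\bar r$ and $\bar s$ have the same symbols at all positions of depth
less than $d$, and hence the same positions of depth at most $d$, and
\item[(ii)] whenever $\bar r$ has equal subterms at two positions of depth at
most $d$, so has $\bar s$.
\end{enumerate}
If $\bar r$ is a solution of an \EQ{formula} of length at most $d$ and
$\bar r\sqsubseteq_d\bar s$, then $\bar s$ is a solution too, because the
pattern has height less than $d$. On the other hand, the set
$\{\bar s\mid\bar r\sqsubseteq_d\bar s\}$ is defined by an \EQ{formula}
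$E_{\bar r,d}$, which has a variable for each position of depth at most $d$ and
lists the conditions (i) and (ii). If $\bar r$ has at most $d$ components, the
length of $E_{\bar r,d}$ is $2^{O(d)}$.

We need ground instances without accidental equalities. The argument is well
known; compare \cite[Lemmas 8 and 9]{Drabent}.

\begin{lemma}\label{cl:generic}
For every tuple $\bar t$ there is a ground substitution $\gamma$ which maps
distinct subterms of $\bar t$ to distinct terms and satisfies
$\SIZE{\bar t\gamma}=O(\SIZE{\bar t}^2)$. If no variable occurs in $\bar t$ at
depth less than $d$, then $\bar t\gamma\sqsubseteq_d\bar r$ for every ground
instance $\bar r$ of $\bar t$.
\end{lemma}

\begin{proof}
Let $s$ and $s'$ be distinct terms which become equal when a ground term $e$ is
substituted for a variable $z$. Take a topmost position where their symbols
differ. One of the two subterms there is $z$. The other cannot contain $z$, so
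it is $e$. Hence $s$, $s'$ and $z$ determine $e$.

Put $N=\SIZE{\bar t}$, $e_0=a$ and $e_{i+1}=\TUP{e_i,a}$. Substitute for the
variables one at a time. At each step every pair of subterms excludes at most
one value, so one of $e_0,\ldots,e_{N^2}$ keeps all of them distinct. A subterm
of $\bar t\gamma$ is one of these $e_i$ or the image of a subterm of $\bar t$,
which gives the bound. Under the last assumption every position of
$\bar t\gamma$ of depth at most $d$ is a position of $\bar t$. Subterms of
$\bar t\gamma$ which are equal at such positions are already equal in $\bar t$,
and therefore in $\bar r$.
\end{proof}

\begin{proposition}\label{cl:forall}
Let $G(\bar x,\bar y)$ be a disjunction of \EQ{formulas} of length at most $d$,
where $\bar x\bar y$ has at most $d$ variables. Let $Y$ be the set of solutions
of $(\forall\bar x)G$.
\begin{enumerate}
\item[(a)] If $\bar s\notin Y$, then $G(\bar r,\bar s)$ is false for some
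$\bar r$ with $\SIZE{\bar r}\le(\SIZE{\bar s}+2^d)^{O(1)}$.
\item[(b)] If $\bar s\in Y$ and $\bar s\sqsubseteq_{2d}\bar s'$, then
$\bar s'\in Y$.
\item[(c)] If $\bar s\in Y$, then there is $\bar s'\in Y$ with
$\bar s'\sqsubseteq_{2d}\bar s$ and $\SIZE{\bar s'}\le2^{O(d)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider ground values $\bar r$ and $\bar s$ of $\bar x$ and $\bar y$. Obtain
$\bar t$ from $\bar r$ by putting distinct variables at all positions of depth
$d$. Then $\SIZE{\bar t}\le2^{O(d)}$. Let $\gamma$ be given by
Lemma~\ref{cl:generic} for the tuple $(\bar t,\bar s)$. We have
$(\bar t\gamma,\bar s)\sqsubseteq_d(\bar r,\bar s)$. So if $G(\bar r,\bar s)$ is
false, then $G(\bar t\gamma,\bar s)$ is false. This proves (a).

For (b) let $\bar r$ be arbitrary. As $G(\bar t\gamma,\bar s)$ is true, it
suffices to show that $(\bar t\gamma,\bar s)\sqsubseteq_d(\bar r,\bar s')$.
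Condition (i) is clear. Suppose that $(\bar t\gamma,\bar s)$ has equal subterms
at two positions of depth at most $d$. They are equal already in
$(\bar t,\bar s)$. If both positions lie in $\bar t$, or both in $\bar s$, the
equality passes to $\bar r$ or to $\bar s'$, respectively. Otherwise the common
subterm $u$ is a ground subterm of $\bar t$. So it has height less than $d$ and
stands at the same position in $\bar r$. Its occurrence in $\bar s$ lies
entirely at depths less than $2d$, and thus it stands at the same position in
$\bar s'$.

For (c) let $\bar t$ now be the pattern of $E_{\bar s,2d}$. Then
$\SIZE{\bar t}\le2^{O(d)}$. All its ground instances agree at depths less than
$2d$, so it has no variable there. Put $\bar s'=\bar t\gamma$, with $\gamma$
from Lemma~\ref{cl:generic}. Then $\bar s'\sqsubseteq_{2d}\bar s$. Since
$\bar s'$ is a solution of $E_{\bar s,2d}$, it lies in $Y$ by (b).
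\end{proof}

\begin{proof}[Proof of Theorem~\ref{cl:answers}(a)]
In the situation of Proposition~\ref{cl:forall}, parts (b) and (c) show that
$(\forall\bar x)G$ is equivalent to the disjunction of the formulas
$E_{\bar s,2d}$ for $\bar s\in Y$ with $\SIZE{\bar s}\le2^{O(d)}$. We enumerate
all tuples of this size and test each of them by (a). The time is
$2^{2^{O(d)}}$ times a polynomial in the length of $G$, and the new disjuncts
have length $2^{O(d)}$. Existential quantifiers are simply distributed over the
disjuncts. The claim follows by induction on $j$, where for $j=0$ we take the
disjunctive normal form of the matrix.
\end{proof}

\paragraph{Iteration of relations}
We read every ground term as an infinite binary tree labelled by bits. If
$t=f(t_0,t_1,\ldots)$, we put $t\cdot0=t_0$, $t\cdot1=t_1$ and $\beta(t)=1$.
Otherwise we put $t\cdot0=t\cdot1=a$ and $\beta(t)=0$. For a binary word $u$ the
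term $t\cdot u$ is obtained by applying the letters of $u$ from left to right.
The graphs of these three operations are $\Sigma_1$, because ``the root of $x$
is not $f$'' is the finite disjunction of the formulas
$(\exists\bar z)\,x=g(\bar z)$ for $g\ne f$.

Let $R^i$ denote the $i$-fold composition of a binary relation $R$. The next
proof is a variant of the halving argument of \cite{SM}. All midpoints are
stored in one term, and one universal variable selects a path through it.

\begin{lemma}[Iteration Lemma]\label{cl:iterate}
Let $R\subseteq U^2$ be defined by a fixed $\Sigma_1$ formula. For $j\ge0$ and
$n\ge1$ the relation $R^{\exp_j(n)}$ is defined by a $\Sigma_{2j+1}$ formula of
length $O(n+j)$, computable in time polynomial in $n+j$. For $j\ge1$ this
formula has the form $(\exists w)C$, where $C$ is $\Pi_{2j}$.
\end{lemma}

\begin{proof}
We use induction on $j$, for all $R$ at once. For $j=0$ take $n$ copies of the
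formula for $R$. For the induction step let $S$ be the fixed $\Sigma_1$ relation
which maps $\TUP{w,v,x,y}$ to
\[
\begin{array}{ll}
\TUP{w\cdot10,\ v\cdot1,\ x,\ w\cdot0}&\mbox{if }\beta(v\cdot0)=0,\\
\TUP{w\cdot11,\ v\cdot1,\ w\cdot0,\ y}&\mbox{if }\beta(v\cdot0)=1.
\end{array}
\]
Define $C_D(w,x,y)$ as
\[ (\forall v)(\exists w'v'x'y')
   \bigl(S^D(\TUP{w,v,x,y},\TUP{w',v',x',y'})\wedge R(x',y')\bigr). \]
Then $C_0(w,x,y)$ is equivalent to $R(x,y)$. The pair
$(\beta(v\cdot0),v\cdot1)$ takes all values in $\{0,1\}\times U$, and hence
\[ C_{D+1}(w,x,y)\quad\mbox{iff}\quad
   C_D(w\cdot10,x,w\cdot0)\ \mbox{ and }\ C_D(w\cdot11,w\cdot0,y). \]
The triple $(w\cdot0,w\cdot10,w\cdot11)$ takes all values in $U^3$. By induction
on $D$ we see that $(\exists w)C_D$ defines $R^{2^D}$. Now put
$D=\exp_{j-1}(n)$ and insert the $\Sigma_{2j-1}$ formula for $S^D$. Then $C_D$
is $\Pi_{2j}$. The formula for $S^D$ is used once, so the length grows by a
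constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cl:answers}(b)]
Let $R(x,y)$ be $y=\TUP{x,x}\vee y=\TUP{x,x,x}$ and put $T=\exp_j(n)$. Every
term has two $R$-successors, and each of them determines it. So there are
exactly $2^T$ terms $t$ with $R^T(a,t)$, and all have height at least $T$. Take
the formula $C(w,a,y)$ from the Iteration Lemma. Suppose that a consistent
\EQ{formula} implies it. The component of its pattern which belongs to $y$ has
finitely many ground instances. Hence it is ground, and it is one of the terms
$t$. Thus the \EQ{formula} has length greater than $T$ by
Theorem~\ref{cl:pattern}, and $2^T$ such formulas are needed.
\end{proof}

\section{Quantifier Prefixes}\label{sc:prefix}

We now turn to the decision problem.

\begin{theorem}[Prefix Theorem]\label{cl:prefix}
Let $j\ge1$ be fixed. Truth in $U$ is
\begin{enumerate}
\item[(a)] decidable in polynomial time for $\Pi_1$ sentences, and NP-complete
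for $\Sigma_1$ and for $\Sigma_2$ sentences;
\item[(b)] co-$j$-NEXPTIME-complete for $\Pi_{2j}$ and for $\Pi_{2j+1}$
sentences;
\item[(c)] $\Sigma_2$-$j$-EXPTIME-complete for $\Sigma_{2j+1}$ and for
$\Sigma_{2j+2}$ sentences;
\item[(d)] TOWER-complete for all positive equational sentences.
\end{enumerate}
\end{theorem}

We first remove an innermost universal block.

\begin{lemma}\label{cl:inner}
If $G(\bar x,\bar y)$ is quantifier-free, then a quantifier-free formula
equivalent to $(\forall\bar x)G$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Fix a ground value $\bar s$ of $\bar y$. By Lemma~\ref{cl:generic} there is a
value of $\bar x$ which satisfies only those equations of $G(\bar x,\bar s)$
whose sides are identical. As $G$ is positive, $(\forall\bar x)$ may therefore
be applied to each equation separately. Decompose an equation until every part
has a variable on one side; a clash of symbols gives $\FALSE$. Replace a part by
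$\TRUE$ if its sides are identical. Replace any other part which contains a
variable of $\bar x$ by $\FALSE$, and keep the rest.
\end{proof}

\paragraph{Tilings}
A {\em tiling system\/} consists of a finite set $\Gamma$, relations
$\NM{Hor},\NM{Ver}\subseteq\Gamma^2$ and subsets $\Gamma_0$, $\Gamma_1$,
$\Gamma_{\rm top}$, $\Gamma_{\rm left}$, $\Gamma_{\rm right}$ of $\Gamma$. A
{\em tiling over\/} a bit string $b_0\ldots b_{T-1}$ is a $T\times T$ array of
tiles with the following properties. Horizontal and vertical neighbours are
related by $\NM{Hor}$ and $\NM{Ver}$. The $i$-th tile of row $0$ lies in
$\Gamma_{b_i}$. The tiles of the last row, the first column and the last column
lie in $\Gamma_{\rm top}$, $\Gamma_{\rm left}$ and $\Gamma_{\rm right}$,
respectively.

We use the standard encoding of computations by tiles \cite{Boas}. Let $M$ be a
nondeterministic machine whose single tape has a work track, initially blank,
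and a read-only track of bits. In polynomial time one obtains from $M$ a tiling
system with the following property. If all runs of $M$ halt in fewer than $T$
steps, then there is a tiling over $b\in\{0,1\}^T$ iff $M$ has an accepting run
with $b$ on the second track.

\begin{proposition}\label{cl:tiling}
Given a tiling system and $j,n\ge1$ in unary, put $T=\exp_j(n)$. In polynomial
time one can construct
\begin{enumerate}
\item[(a)] a $\Pi_{2j}$ sentence which is true iff there is no tiling over
$0^T$, and
\item[(b)] a $\Sigma_{2j+1}$ sentence which is true iff for some
$b\in\{0,1\}^T$ there is no tiling over~$b$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $D=\exp_{j-1}(n)$, so that $T=2^D$. For $i<T$ let $x[i]=x\cdot u$, where $u$
is the $D$-bit numeral of $i$, most significant bit first. Every sequence of $T$
ground terms has the form $x[0],\ldots,x[T-1]$. Consider the relations
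\[
\begin{array}{ll}
\NM{Same}(x,y,z,z'):& z=x[i]\mbox{ and }z'=y[i]\mbox{ for some }i<T,\\
\NM{Next}(x,z,z'):& z=x[i]\mbox{ and }z'=x[i+1]\mbox{ for some }i<T-1,\\
\NM{First}(x,z):& z=x[0],\\
\NM{Last}(x,z):& z=x[T-1],
\end{array}
\]
and let $\NM{Any}(x,z)$ be $\NM{Same}(x,x,z,z)$.

They have $\Sigma_{2j-1}$ definitions of length $O(n+j)$. We show this for
$\NM{Next}$. The pairs of consecutive numerals, read in parallel, are recognized
by an automaton with two states $q_0$ and $q_1$. It loops in $q_0$ on $(0,0)$
and $(1,1)$, passes to $q_1$ on $(0,1)$, and loops in $q_1$ on $(1,0)$. Code the
states by distinct ground terms. Let $R$ relate $\TUP{q,s,t}$ to
$\TUP{q',s\cdot e,t\cdot e'}$ whenever there is a transition from $q$ to $q'$
on $(e,e')$. Then $R$ is $\Sigma_1$, and $\NM{Next}(x,z,z')$ is
$R^D(\TUP{q_0,x,x},\TUP{q_1,z,z'})$. So the Iteration Lemma applies. The other
relations are obtained in the same way from automata with one state.

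Put $h=\lceil\log_2|\Gamma|\rceil$ and fix a surjection from $\{0,1\}^h$ onto
$\Gamma$. Let $\tau(z)$ be the image of
$(\beta(z\cdot0),\beta(z\cdot10),\ldots,\beta(z\cdot1^{h-1}0))$. Then $\tau$
maps $U$ onto $\Gamma$. Any condition on $\tau(z)$, $\tau(z')$ and $\beta(z')$
has a $\Sigma_1$ definition of polynomial length, which lists the admitted
values of the bits.

A term $x$ represents the array with the tile $\tau(x[i][i'])$ in row $i$ and
column $i'$. A term $y$ represents the string of the bits $\beta(y[i])$. All
arrays and all strings are represented, and $a$ represents $0^T$. Let
$\NM{Err}(x,y)$ be the disjunction of the following formulas, with
$x',x'',z,z'$ existentially quantified:
\[
\begin{array}{l}
\NM{Any}(x,x')\wedge\NM{Next}(x',z,z')\wedge(\tau(z),\tau(z'))\notin\NM{Hor},\\
\NM{Next}(x,x',x'')\wedge\NM{Same}(x',x'',z,z')\wedge
   (\tau(z),\tau(z'))\notin\NM{Ver},\\
\NM{First}(x,x')\wedge\NM{Same}(x',y,z,z')\wedge
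   \tau(z)\notin\Gamma_{\beta(z')},\\
\NM{Last}(x,x')\wedge\NM{Any}(x',z)\wedge\tau(z)\notin\Gamma_{\rm top},\\
\NM{Any}(x,x')\wedge\NM{First}(x',z)\wedge\tau(z)\notin\Gamma_{\rm left},\\
\NM{Any}(x,x')\wedge\NM{Last}(x',z)\wedge\tau(z)\notin\Gamma_{\rm right}.
\end{array}
\]
This is a $\Sigma_{2j-1}$ formula. It holds iff the array of $x$ is not a tiling
over the string of $y$. The required sentences are
$(\forall x)\NM{Err}(x,a)$ and $(\exists y)(\forall x)\NM{Err}(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cl:prefix}]
Lemma~\ref{cl:inner} settles $\Pi_1$, and it reduces $\Sigma_2$, $\Pi_{2j+1}$
and $\Sigma_{2j+2}$ to $\Sigma_1$, $\Pi_{2j}$ and $\Sigma_{2j+1}$. A $\Sigma_1$
sentence is decided by guessing a disjunct of the normal form and unifying. For
NP-hardness, replace the literals $x$ and $\neg x$ of a set of propositional
clauses by $x=a$ and $x=\TUP{a,a}$.

Consider a sentence $(\exists\bar y)(\forall\bar x)G$ of length $n$, where $G$
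is $\Sigma_{2j-1}$. By Theorem~\ref{cl:answers}(a) we can turn $G$, in time
$\exp_j(O(n))$, into a disjunction of \EQ{formulas} of length at most $d$, where
$n\le d\le\exp_{j-1}(O(n))$. By Proposition~\ref{cl:forall}(c) and (a), both
$\bar y$ and $\bar x$ may be restricted to graphs with $2^{O(d)}$ nodes. We
choose the first existentially and the second universally, and then evaluate the
disjunction. This takes time $\exp_j(O(n))$ and gives the upper bound in (c).
For empty $\bar y$ it gives the upper bound in (b). For (d) note that the
elimination of one quantifier takes time at most doubly exponential in a
polynomial of the current length, and that there are at most $n$ quantifiers.

For the lower bound in (c) take a machine for a problem $K$ in
$\Sigma_2$-$j$-EXPTIME and an input $w$. Let $M_w$ write $w$ and simulate the
machine, reading the existential choices from the track of bits and guessing the
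universal ones. Let it accept iff the simulated run rejects. The simulation has
polynomial overhead, so $M_w$ halts in fewer than $T=\exp_j(n)$ steps for some
$n$ polynomial in $|w|$. Now $w\in K$ iff for some $b\in\{0,1\}^T$ the machine
$M_w$ has no accepting run, and Proposition~\ref{cl:tiling}(b) applies. If there
are no existential choices, the bits are ignored and
Proposition~\ref{cl:tiling}(a) gives the lower bound in (b). For a problem in
TOWER the same reduction works with $j$ and $n$ elementary in $|w|$.
\end{proof}

\section{The Number of Equations}\label{sc:equations}

In this section the prefix is arbitrary and the matrix is restricted. We denote
by ${\rm EQ}_N$ the problem of deciding the truth in $U$ of sentences
\[ (Q_1x_1)\ldots(Q_nx_n)(s_1=t_1\vee\ldots\vee s_N=t_N),\qquad
   Q_i\in\{\forall,\exists\}. \]
A shorter disjunction can always be padded by the false equation $a=\TUP{a,a}$.
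Recall that $L$ has $k$ function symbols, $m$ of which are constants.

\begin{theorem}[Threshold Theorem]\label{cl:equations}
The problem ${\rm EQ}_N$ has the following complexity.
\begin{enumerate}
\item[(a)] It is decidable in polynomial time if $N\le k$.
\item[(b)] It is TOWER-complete if $N\ge k+\lceil2\sqrt k\rceil$.
\item[(c)] If $m\ge k/2+\sqrt k$, it is TOWER-complete for every $N\ge k+1$.
\item[(d)] If $L$ consists of a constant and a binary symbol, it is elementary
for $N\le4$ and TOWER-complete for $N\ge5$.
\end{enumerate}
\end{theorem}

Every alphabet satisfies the assumption of (c) once sufficiently many constants
have been added to it. For one binary symbol, seven constants are enough.

\paragraph{Sections}
Let $E(x,\bar y)$ be a consistent \EQ{formula} with the pattern $(t,\bar t')$.
We call $t$ the {\em head\/} of $E$. A variable of $t$ is {\em fixed\/} if it
occurs in $\bar t'$. The {\em section\/} of $E$ at a ground tuple $\bar s$ is
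the set $E[\bar s]$ of those $r$ for which $E(r,\bar s)$ is true. It is empty
unless $\bar s=\bar t'\theta$ for a substitution $\theta$ on the variables of
$\bar t'$. In that case $\theta$ is unique, and $E[\bar s]$ is the set of ground
instances of $t\theta$.

We call $E$ {\em independent\/} (of $x$) if its head is a variable which is not
fixed, and {\em dependent\/} otherwise. An independent $E$ is equivalent to
$(\exists x)E$. If $E$ is dependent, all members of any one section have the
same root. The next lemma is a finite counterpart of the compactness property in
\cite[Proposition~A.4]{Komara}; see also \cite{LMM}.

\begin{lemma}\label{cl:few}
Let $l\le\omega$, and suppose that fewer than $k+l$ of the consistent
\EQ{formulas} $E_1,\ldots,E_N$ are dependent. Then
$(\forall x)(E_1\vee\ldots\vee E_N)$ is equivalent in $U_l$ to the disjunction
of the formulas $(\exists x)E_i$ with $E_i$ independent.
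\end{lemma}

\begin{proof}
At any $\bar s$, some symbol is the root of no term in a section of a dependent
formula. So the sections cover $U_l$ iff the section of some independent formula
is nonempty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cl:equations}(a)]
We eliminate the quantifiers from the inside and keep a disjunction of at most
$k$ consistent \EQ{formulas}. An existential quantifier is distributed over it.
A universal quantifier $(\forall x)$ is removed by Lemma~\ref{cl:few}, unless
there are exactly $k$ disjuncts $E_i(x,\bar y)$ and all are dependent.

In this case the sections cover $U$ iff they are exactly the $k$ sets of all
terms with a given root. If $g$ is not a constant, a section is the set of all
terms with the root $g$ iff it is nonempty and the head is $g(\bar v)$, where
$\bar v$ are distinct variables which are not fixed. So the result is $\FALSE$
unless, after renumbering, $E_{m+1},\ldots,E_k$ have such heads, one for each
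such $g$. If they do, the result is
\begin{equation}\label{eq:perm}
 \bigvee_{\bar c}G(\bar c,\bar y),\qquad\mbox{where }G(\bar z,\bar y)\mbox{ is }
 \bigwedge_{i\le m}E_i(z_i,\bar y)\wedge\bigwedge_{i>m}(\exists x)E_i
\end{equation}
and $\bar c$ runs through the $m!$ orderings of the constants.

From here on we keep a disjunction $\bigvee_{\bar c}G(\bar c,\bar y)$ for a
single \EQ{formula} $G$, and stop with $\FALSE$ if $G$ is inconsistent. For a
quantifier $(\exists y)$ we replace $G$ by $(\exists y)G$. For $(\forall y)$ we
compute the head of $G$ with respect to $y$, counting $\bar z$ among the other
free variables. If $G$ is independent of $y$, we again replace it by
$(\exists y)G$. If the head is a fixed variable, the union of the $m!$ sections
is finite. If the head is not a variable, all terms in this union have the same
root. In both cases the result is $\FALSE$. All formulas in the computation have
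linear length, so the time is polynomial.
\end{proof}

\paragraph{Shortening a disjunction}
To choose one of $pq$ equations it is enough to choose one of $p$ rows and one
of $q$ columns. The conjunction of the two choices is then turned into a
disjunction, as in example (b) of the Introduction.

\begin{lemma}\label{cl:array}
Consider equations $s_{ih}=t_{ih}$ for $1\le i\le p$ and $1\le h\le q$, and a
nonempty set $A$ of constants. With new variables $x,z,\bar v,\bar w$ put
\[ \rho_i=\TUP{\TUP{s_{i1},t_{i1}},\ldots,\TUP{s_{iq},t_{iq}}},\qquad
   \kappa_h=\TUP{v_1,\ldots,v_{h-1},\TUP{v_h,v_h},v_{h+1},\ldots,v_q}. \]
The disjunction of the $pq$ equations is equivalent to
$(\exists z)(\forall x)(\exists\bar v\bar w)G$, where $G$ is
\begin{equation}\label{eq:array}
 \bigvee_{i\le p}\,\bigvee_{c\in A}\TUP{x,z}=\TUP{c,\rho_i}\ \vee\
 \bigvee_{h\le q}\TUP{x,z}=\TUP{f(\bar w),\kappa_h}\ \vee
 \bigvee_{g\notin A\cup\{f\}}x=g(\bar w).
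\end{equation}
Here each symbol takes as many of the variables $\bar w$ as it needs.
\end{lemma}

\begin{proof}
For $x\in A$ the formula $(\exists\bar v\bar w)G$ says that $z$ is one of the
$\rho_i$. For $x$ with the root $f$ it says that $z$ codes a $q$-tuple one of
whose entries is a pair of equal terms. For all other $x$ it is true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cl:equations}(b)]
We reduce the problem of Theorem~\ref{cl:prefix}(d). In exponential time bring a
sentence into prenex form with a matrix in disjunctive normal form, and write
each disjunct as one equation. Suppose that there are
$M>k+\lceil2\sqrt k\rceil$ equations. Put $e=M-k-1\ge2\sqrt k$,
$p=\lfloor e/2\rfloor+1$ and $q=\lceil e/2\rceil+1$. Then
\[ pq=\lfloor e^2/4\rfloor+e+1\ge k+e+1=M. \]
Pad the matrix to $pq$ equations and apply Lemma~\ref{cl:array} with $A=\{a\}$.
We obtain an equivalent prenex sentence with $p+q+k-2=M-1$ equations, whose
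length is greater by $O(M^2)$. We repeat this until $k+\lceil2\sqrt k\rceil$
equations are left.
\end{proof}

For (c) we have to cover all constants at the price of one disjunct.

\begin{lemma}\label{cl:chains}
Let $G_0(y),\ldots,G_m(y)$ be equations, possibly with further variables. The
disjunction of all $G_i(c)$, where $0\le i\le m$ and $c$ is a constant, is
equivalent to a prenex formula whose matrix is a disjunction of $k+1$ equations.
This formula can be computed in polynomial time.
\end{lemma}

\begin{proof}
The indices $i$ and $h$ are taken modulo $m+1$. Choose new variables
$y_0,\ldots,y_m$ and write $G_i(y_{i+1})$ as $u_{i,0}=u_{i,m}$. With new
variables $u_{i,1},\ldots,u_{i,m-1}$ form the {\em chain\/} $i$, which consists
of the $m$ {\em links\/} $u_{i,r-1}=u_{i,r}$ for $1\le r\le m$. Let $E_h$ be the
conjunction of the links with $i+r=h$. So $E_h$ contains no link of the chain
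$h$ and exactly one link of every other chain. Consider
\[ (\exists\bar y\bar u)(\forall x)(\exists\bar w)
   \Bigl(\bigvee_{h=0}^m(x=y_h\wedge E_h)\ \vee
   \bigvee_{g\ {\rm not\ a\ constant}}x=g(\bar w)\Bigr), \]
where $\bar u$ are the new variables of the chains. The matrix can be written as
a disjunction of $(m+1)+(k-m)=k+1$ equations.

Suppose that this formula is true. The $m$ constants require $m$ distinct
indices $h$ such that $y_h$ is a constant and $E_h$ holds. Let $i$ be the
remaining index. All links of the chain $i$ hold. So $G_i(y_{i+1})$ is true, and
$y_{i+1}$ is a constant.

Conversely, let $G_i(c)$ be true. Let $y_{i+1},\ldots,y_{i+m}$ enumerate the
constants, starting with $c$, and let $y_i$ be arbitrary. Give the inner
variables of the chain $i$ the common value of its ends. Cut every other chain
at its link in $E_i$, and give the variables of each half the value of its end.
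Then $E_h$ holds for all $h\ne i$, and the formula is true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cl:equations}(c)]
Choose $p$ and $q$ with $|p-q|\le1$ and $p+q=2m-k+2$. This sum is at least
$2\sqrt k+2$, and hence
\[ pq\ge\lfloor(\sqrt k+1)^2\rfloor\ge k+\lceil2\sqrt k\rceil. \]
So ${\rm EQ}_{pq}$ is TOWER-complete by (b). Apply Lemma~\ref{cl:array} to the
matrix of an instance, where $A$ is the set of all constants. The disjunction
(\ref{eq:array}) has the form required in Lemma~\ref{cl:chains}. Indeed, it
arises from the $p$ equations $\TUP{x,z}=\TUP{y,\rho_i}$ and from $q+k-m-1$
equations without $y$, and these are $m+1$ equations in all. Thus
${\rm EQ}_{pq}$ reduces to ${\rm EQ}_{k+1}$.
\end{proof}

For $k=2$ the bound in (b) equals five. The other half of (d) follows from the
next proposition, which is proved in the Appendix.

\begin{proposition}\label{cl:four}
Let $L$ consist of $a$ and a binary symbol $f$. If $G$ is a disjunction of at
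most four \EQ{formulas}, then $(\forall x)G$ is equivalent to a disjunction of
at most four \EQ{formulas}. Its length is polynomial in that of $G$, and it can
be computed in elementary time.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{cl:equations}(d)]
Eliminate the quantifiers of an instance of ${\rm EQ}_4$ one at a time, using
Proposition~\ref{cl:four} for the universal ones. There are never more than four
disjuncts. Each step increases the length polynomially, so all lengths are at
most doubly exponential in the length of the input. Hence the total time is
elementary.
\end{proof}

\section{New Constants}\label{sc:constants}

Now the sentence is written over $L$ and evaluated in $U_l$, so it cannot name
the new constants. We first determine how many of them
Theorem~\ref{cl:komara} really needs. When we count the occurrences of equations
in a formula, $\TRUE$ and $\FALSE$ count as equations. Let $\NM{Old}(x)$ be the
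disjunction of the $k$ formulas $(\exists\bar w)\,x=g(\bar w)$ for $g$ in $L$.
It fails exactly on the new constants.

\begin{theorem}\label{cl:constants}
Consider sentences over $L$ with at most $n$ equations.
\begin{enumerate}
\item[(a)] If $l\ge3^{n/3}$, such a sentence is true in $U_l$ iff it is valid.
\item[(b)] If $n\ge k+3$, there is such a sentence which is not valid, but is
true in $U_l$ for all $l\le3^{\lfloor(n-k)/3\rfloor}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta(G)$ be $1$ for an equation. Let $\delta$ add over $\vee$, multiply
over $\wedge$ and ignore quantifiers. A formula $G$ with $n$ equations has
$\delta(G)\le3^{n/3}$. This is Selfridge's bound for numbers written with $n$
ones (see \cite{Guy}), and it follows by induction. Products are immediate, and
$p+q\le pq$ for $p,q\ge2$. Further, $p+1\le3^{1/3}p$ for $p\ge3$. The sums $1+1$
and $2+1$ require at least two and three equations, respectively.

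Let $F$ be a sentence with at most $n$ equations and let
$3^{n/3}\le l\le\omega$. Every subformula $G$ of $F$ has $\delta(G)<k+l$. By
induction, $G$ is equivalent in $U_l$ to a disjunction of at most $\delta(G)$
consistent \EQ{formulas} which does not depend on $l$. For a universal
quantifier this is Lemma~\ref{cl:few}, and the other steps are distributive
laws. Hence $F$ has the same truth value in $U_l$ and in $U_\omega$. Now (a)
follows from Theorem~\ref{cl:komara}.

For (b) put $h=\lfloor(n-k)/3\rfloor$. Let $R(y,x)$ be
\[ (\exists vw)(y=\TUP{x,v,w}\vee y=\TUP{v,x,w}\vee y=\TUP{v,w,x}), \]
and write $R^h$ with $h$ copies of this formula. The sentence
\[ (\exists y)(\forall x)(\NM{Old}(x)\vee R^h(y,x)) \]
has $k+3h\le n$ equations. A term has at most $3^h$ successors under $R^h$, and
any $3^h$ terms can be placed at the leaves of a ternary tree of depth $h$. So
the sentence is true in $U_l$ iff $l\le3^h$.
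\end{proof}

\begin{theorem}\label{cl:unnamed}
For every fixed finite $l$, Theorem~\ref{cl:prefix} holds also for the truth in
$U_l$ of sentences over $L$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{cl:prefix} to the extended alphabet. This gives the upper
bounds, and the proof of NP-hardness uses only $a$ and $f$. For the other lower
bounds let $F$ be a sentence over the extended alphabet. Obtain $F'$ from it by
replacing the new constants by new variables $z_1,\ldots,z_l$. Consider
\[
\begin{array}{c}
(\forall\bar z)\bigl(\bigvee_i\NM{Old}(z_i)\vee\bigvee_{i<h}z_i=z_h\vee F'\bigr),
\\[4pt]
(\exists\bar z)\bigl((\forall x)(\NM{Old}(x)\vee\bigvee_ix=z_i)\wedge F'\bigr).
\end{array}
\]
These sentences say that $F'$ holds for every ordering, or for some ordering, of
the new constants. A permutation of the new constants induces an automorphism of
$U_l$ over $L$. So both sentences are equivalent to $F$. For $j\ge1$ the first
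is $\Pi_{2j}$ if $F$ is, and the second is $\Sigma_{2j+1}$ if $F$ is.
\end{proof}

We close with some comments on the relation to logic programs and on the cases
which remain open.
\begin{enumerate}
\item An interpretation is called {\em good\/} in \cite{Komara} if every atom is
equivalent in it to a finite disjunction of \EQ{formulas}. It is shown there
that the finite stages $T_P\uparrow n$ of a definite program are good, and that
the property passes from atoms to queries \cite[Lemmas A.1 and A.3]{Komara}.
Replacing the atoms by their disjunctions and using
Theorem~\ref{cl:answers}(a), we see that in a Herbrand interpretation over $L$
it passes to all positive formulas.
\item The implicit representation of answers saves one exponential at each level
$j\ge1$. By Theorems~\ref{cl:pattern} and~\ref{cl:answers}(a), the answers to a
$\Pi_{2j}$ formula can be written as substitutions with $\exp_{j+1}(O(n))$
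symbols. In the proof of Theorem~\ref{cl:answers}(b) every value of $y$ has at
least $\exp_{j+1}(n)$ symbols, although \EQ{formulas} of length $\exp_j(O(n))$
suffice.
\item For the alphabets not covered by Theorem~\ref{cl:equations}(c) and (d), we
have shown only that the least $N$ for which ${\rm EQ}_N$ is not elementary lies
between $k+1$ and $k+\lceil2\sqrt k\rceil$. We have not determined the exact
complexity of ${\rm EQ}_3$ and ${\rm EQ}_4$ over a constant and a binary symbol.
Alphabets without a symbol of arity at least two are not treated here.
\end{enumerate}

\appendix
\section{Appendix: Proof of Proposition~\ref{cl:four}}\label{sc:app}

Here $L$ consists of $a$ and the binary symbol $f$. Let $V$ be the set of ground
terms with the root $f$. A family of terms with the root $f$ is a {\em cover\/}
if every member of $V$ is an instance of one of them. A cover is {\em minimal\/}
if no member can be omitted. A term $f(r,r')$ is {\em full\/} if $r$ and $r'$
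are distinct variables. We describe small covers by a weight argument in the
style of Kraft's inequality.

\begin{lemma}\label{cl:cover}
Covers have the following properties.
\begin{enumerate}
\item[(a)] A term which is not full does not form a cover together with one
ground term.
\item[(b)] If $f(r,r')$ belongs to a minimal cover with at most three members,
then $r$ and $r'$ have no ground subterm other than $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give a ground term $t$ with $n$ symbols the weight $\mu(t)=2^{-n}$. By induction
on $h$, the terms of height at most $h$ have total weight at most $1$. So the
total weight $W$ of $U$ is finite. It satisfies $W=(1+W^2)/2$, and hence $W=1$.
Every term other than $a$ has weight at most $1/8$, and therefore
\[ \sum_t\mu(t)^2\le\frac14+\frac18\cdot\frac12=\frac5{16}. \]
Give $f(t,t')\in V$ the probability $\mu(t)\mu(t')$. The {\em measure\/} of a
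term $f(r,r')$ is the probability of the set of its ground instances. If $r$ and
$r'$ together contain $n$ occurrences of function symbols, the measure is
$2^{-n}\prod_v\sum_t\mu(t)^{n_v}$, where $v$ runs through their variables and
$n_v$ is the number of occurrences of $v$. So it is at most $2^{-n}$, and it is
at most $5/16$ if a variable is repeated. Thus a term which is not full has
measure at most $1/2$, and a ground term has measure at most $1/4$. This proves
(a).

Suppose that (b) fails for $f(r,r')$. Then $n\ge3$, so its measure is at most
$1/8$. The instances of the other members have probability at least $7/8$, and
by minimality none of these members is full. So there are two of them, and each
has measure at least $3/8$. Hence each has $n=1$ and no repeated variable. In
other words, each prescribes the root of one argument and nothing else. The
union of two such sets has probability $1/2$ or $3/4$, or it is all of $V$. The
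first two values are too small, and the last case contradicts minimality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cl:four}]
Delete the inconsistent disjuncts. An independent disjunct $E$ can be replaced
by $(\exists x)E$ and moved out of the scope of $(\forall x)$. So it suffices to
consider $N\le4$ dependent formulas $E_i(x,\bar y)$ and to express
$(\forall x)\bigvee_iE_i$ by at most $N$ \EQ{formulas}.

Let $(t_i,\bar t_i')$ be the pattern of $E_i$. Call the index $i$ {\em rigid\/}
if all variables of $t_i$ are fixed. Then every section of $E_i$ has at most one
element. Call $i$ {\em open\/} otherwise. Then $t_i$ has the root $f$. We define
a term $t_i^*$ and an \EQ{formula} $E_i^*(\bar y)$ as follows.
\begin{enumerate}
\item If $i$ is rigid, then $t_i^*$ is $f(a,a)$ and $E_i^*$ is
$E_i(f(a,a),\bar y)$.
\item If $i$ is open, let $\alpha$ replace the fixed variables of $t_i$ by $a$.
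Then $t_i^*$ is $t_i\alpha$, and $E_i^*$ has the pattern $\bar t_i'\alpha$.
\end{enumerate}
In both cases, if $E_i^*(\bar s)$ is true, then $E_i[\bar s]$ is the set of
ground instances of $t_i^*$. Call a set $I$ of indices {\em admissible\/} if
$(t_h^*)_{h\in I}$ is a minimal cover. We claim that
$(\forall x)\bigvee_iE_i$ is equivalent to
\begin{equation}\label{eq:four}
 \bigvee_{i,I}\Bigl(E_i(a,\bar y)\wedge\bigwedge_{h\in I}E_h^*(\bar y)\Bigr),
\end{equation}
where $i$ is rigid, $I$ is admissible and $i\notin I$.

If a disjunct of (\ref{eq:four}) holds at $\bar s$, the sections cover both $a$
and $V$. Conversely, suppose that the sections at $\bar s$ cover $U$. One of
them contains $a$. Its index $i$ is rigid, so it equals $\{a\}$. The remaining
sections, at most three, cover $V$. Choose a minimal set $I$ of their indices
which still does. For $h\in I$ we have $\bar s=\bar t_h'\theta_h$, and the terms
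$t_h\theta_h$ form a minimal cover. Apply Lemma~\ref{cl:cover}(b). If $h$ is
rigid, the ground term $t_h\theta_h$ is $f(a,a)$. If $h$ is open, $\theta_h$
maps every fixed variable of $t_h$ to $a$. In both cases $E_h^*(\bar s)$ is true
and $t_h\theta_h=t_h^*$. So $I$ is admissible, and the claim is proved.

It remains to count the disjuncts. Let there be $p$ rigid and $q$ open indices.
We show that at most $q$ admissible sets avoid a given rigid index $i$. Every
admissible set contains an open index. If it contains exactly one, then it is a
singleton by Lemma~\ref{cl:cover}(a), since all rigid indices contribute the
same ground term. This settles $q\le1$. For the other cases note that no
admissible set contains another. If $q=2$, the candidates are the two open
singletons, their union, and this union together with the other rigid index, if
there is one. At most two of them are pairwise incomparable. If $q=3$, we use
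that a set with three elements has at most three pairwise incomparable subsets.
So (\ref{eq:four}) has at most $pq\le N^2/4\le N$ disjuncts.

By Theorem~\ref{cl:pattern} the formulas $E_h^*$ have polynomial length. The
statement that some of the terms $t_h^*$ form a cover is a $\Pi_2$ sentence of
polynomial length. So the admissible sets can be found in elementary time by
Theorem~\ref{cl:prefix}(b).
\end{proof}

\end{document}
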